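\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}

\title{The Number of Questions Needed for Multi-Attribute Decision Making with a Random Utility Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributional utility preference robust optimization (DUPRO) describes an inconsistent decision maker (DM) by a random additive utility function and takes complete realizations of that function as data. A DM whose preferences keep changing can rarely supply such data. We consider the case where each realization answers only $q$ yes/no questions, and determine how many realizations are needed to find a decision whose mean utility is within $\eps$ of the optimum. For $M$ attributes with $n$ linear pieces each, where $n$ is at most polynomial in $1/\eps$, the exact order is
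\[
\frac{M}{\eps^2}\Bigl(1+\frac{M\log^2 n}{2^q}\Bigr).
\]
The upper bound holds for every distribution of the utility function and every feasible set, and for $q\ge2$ it uses only standard gambles. The lower bound holds for questions of any kind. Thus $\log_2M+2\log_2\log_2n+O(1)$ questions per realization are necessary and sufficient to match complete assessments. The optimal method alternates between solving the decision problem and refining the estimates on which the current solution depends. A questionnaire fixed in advance needs $\log^3n$ in place of $\log^2n$. For a risk-averse DM and equally spaced breakpoints, the exact order has $(\log\log n)^2$ in place of $\log^2n$. We also obtain finite-sample ambiguity sets and the exact order for utility functions that are not piecewise linear.
\end{abstract}

\section{Introduction}

Utility assessment asks a decision maker (DM) a series of questions and fits one utility function to the answers. This presumes that the same preference stands behind every answer. Hu, Zhang, Xu and Zhang \cite{HZXZ} drop that presumption. Their distributional utility preference robust optimization (DUPRO) model lets the utility function be random and evaluates a decision by its mean utility under the worst distribution in an ambiguity set. The set is built from a sample of \emph{entire} utility functions. Each observation therefore requires the DM to stay in one state while every breakpoint of every attribute is scored exactly. When the state changes after a few questions, or when each member of a population answers only a few, no such observation exists. The following example shows that the choice of question then matters.

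\begin{example}
A buyer has utility $0.5$ for car $B$ in every state. Her utility for car $A$ is $0.6$ with probability $2/3$ and $0$ otherwise. Repeated comparisons favour $A$ two to one, although its mean utility is only $0.4$. Now draw $\theta$ uniformly from $[0,1]$ and ask whether she prefers $A$ to a lottery that gives the best car (utility $1$) with probability $\theta$ and the worst (utility $0$) otherwise. She says yes with probability exactly $0.4$. One question per state thus suffices to evaluate one alternative. The difficulty is to choose among the exponentially many alternatives of a multi-attribute problem.
\end{example}

Preference robust optimization \cite{AD,HM} and its elicitation methods \cite{BPPS,ZGSX,WLX} mostly concern one unknown deterministic utility function. Chen and Liu \cite{CL} estimate such a function from choices made with response error. For random utility, Gul and Pesendorfer \cite{GP} show that choice probabilities on all menus of lotteries identify the distribution of preferences. The closest work to ours is that of Ge, Halpern, Kehne and Vorobeychik \cite{GHKV}. For linear utilities normalized to the Euclidean sphere, they show that one comparison per voter identifies the mean and gives a nearly optimal candidate from polynomially many voters. We use the normalization of \cite{HZXZ}, allow nonlinear utilities, and seek the exact order.

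A mean utility function is a collection of cumulative sums. The usual way to estimate all such sums from restricted measurements is a dyadic decomposition followed by a union bound \cite{DNPR,CKS}, which costs a factor $\log^3n$ in the sample size. In the analogous problem of private counting, the corresponding uniform error is unavoidable \cite{BDL}. A good decision, however, does not require a uniformly good estimate. For independent alternatives, median elimination removes the cost of the union bound \cite{EMM}. For general linear problems, Maiti, Xu and Jamieson \cite{MXJ} characterize what fixed designs can do and show that adaptivity can help, but their general adaptive bound keeps a logarithm of the number of alternatives divided by the dimension. We show that for additive utilities the extra logarithm can be removed on every feasible set.

The paper makes three contributions.
\begin{itemize}
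\item We determine the number of states needed for an $\eps$-optimal decision, jointly in the number of attributes, the number of pieces, the number of questions per state and the accuracy (Theorem~\ref{thm:main}). No parametric noise model or covariance condition is assumed. The feasible set may be nonconvex or discrete, and its decisions may have random outcomes.
\item We give an elicitation method that attains this order (Section~\ref{sec:method}), and prove that no fixed questionnaire does so in general (Section~\ref{sec:lower}). Asking about the current solution is an established idea \cite{BPPS}, as is lazy evaluation of the current best path in a graph \cite{DS}. The new elements are the order in which noisy estimates are refined and an argument that limits how long overestimated solutions can stay on top.
\item We construct an ambiguity set with finite-sample coverage whose DUPRO solution is nearly optimal. We also find the exact order for concave utility functions and for general utility functions with a H\"older continuous mean (Section~\ref{sec:dupro}).
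\end{itemize}

Section~\ref{sec:model} introduces the model and states the main theorem. Sections~\ref{sec:method} and~\ref{sec:lower} prove its two halves. Section~\ref{sec:dupro} develops the consequences for DUPRO, and Section~\ref{sec:end} discusses limitations.

\section{Random additive utility functions and their elicitation}\label{sec:model}

We write $\log$ for the logarithm to base two and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{The decision problem}

We use the increment representation of \cite{HZXZ}. Attribute $m\in\{1,\dots,M\}$ has breakpoints $t_{m,0}<\dots<t_{m,n}$. We call its $n$ pieces \emph{cells} and list all $I=Mn$ cells attribute by attribute. The utility increments over the cells form a random vector $V$ with an arbitrary unknown distribution on
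\[
\cV=\Bigl\{v\in\mathbb{R}^I: v\ge0,\ \sum_{m,i}v_{m,i}=1\Bigr\}.
\]
The utility of an outcome $x$ is
\[
u(x;V)=V^Tf(x),\qquad f_{m,i}(x)=\min\Bigl\{1,\frac{(x_m-t_{m,i-1})_+}{t_{m,i}-t_{m,i-1}}\Bigr\}.
\]
Let $\mu=\E[V]$, and write $\mu(A)$ for the sum of its entries over a set $A$ of cells.

A decision produces an outcome $X$ that has a known distribution and is independent of $V$. Sure outcomes are a special case. We identify the decision with $g=\E[f(X)]$. Its mean utility is $\mu^Tg$, and
\begin{equation}\label{eq:mono}
1\ge g_{m,1}\ge g_{m,2}\ge\dots\ge g_{m,n}\ge0\qquad\text{for every }m.
\end{equation}
A \emph{decision problem} is a nonempty compact set $\cG$ of decisions. Its optimal value is $\vartheta=\max_{g\in\cG}\mu^Tg$, and the \emph{regret} of $g$ is $\vartheta-\mu^Tg$. This covers the models of \cite{HZXZ} with and without exogenous uncertainty.

\subsection{Elicitation sessions}

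\begin{assumption}\label{as:1}
Elicitation takes place in sessions. In each session the DM has a fresh independent copy of $V$, and compares lotteries by their expected utility under that copy.
\end{assumption}

A \emph{protocol} knows $\cG$, holds at most $N$ sessions, and returns a decision in $\cG$. In each session it asks at most $q$ yes/no questions about the current copy of $V$. A question may be any measurable function of that copy, chosen on the basis of all earlier answers and of internal randomness. Let $N^*(\eps)$ be the least $N$ such that every decision problem admits a protocol whose expected regret is at most $\eps$ under every distribution of $V$.

\begin{theorem}\label{thm:main}
Fix $\gamma\ge1$. For all $M,q\ge1$, $0<\eps\le1/140$ and $4\le n\le\eps^{-\gamma}$,
\[
N^*(\eps)\asymp\frac{M}{\eps^2}\Bigl(1+\frac{M\log^2n}{2^q}\Bigr),
\]
where the implied constants depend only on $\gamma$.
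\end{theorem}

The proof is completed in Section~\ref{sec:lower}. It also shows that order $M/\eps^2$ is needed when each copy of $V$ is observed in full. Questions beyond the first $\log M+2\log\log n$ in a session therefore gain at most a constant factor. Below that threshold, the required number of sessions grows like $2^{-q}$.

\subsection{Standard gambles}

Let $y^i$ be the outcome in which the first $i$ cells are fully attained and the others not at all. Then $u(y^i;V)=V_1+\dots+V_i$, and $y^0$ and $y^I$ are the worst and best outcomes. A \emph{standard gamble} compares a sure outcome with a lottery between $y^0$ and $y^I$. An \emph{interval} is a set of consecutive cells. Put
\[
r=\max\{1,2^{q-1}-1\}\ge2^q/4.
\]
The next lemma combines a random threshold, as in \cite{BDM}, with the interpretation of a utility function as a distribution function \cite{CLC}.

\begin{lemma}\label{lem:sample}
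Given at most $r$ intervals, one session can reveal $\one\{\xi\in A\}$ for each given interval $A$, where $\xi$ is a cell with distribution $\mu$, independent of the past. For $q\ge2$ only standard gambles are needed. For $q=1$, lotteries with at most three outcomes suffice.
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from $(0,1)$ and let $\xi=\min\{i:V_1+\dots+V_i\ge\theta\}$. Then $\Pr(\xi=i)=\mu_i$. Comparing $y^i$ with the lottery that gives $y^I$ with probability $\theta$ reveals whether $\xi\le i$. Ties have probability zero. For $q\ge2$, the endpoints of $r$ intervals divide the cells into at most $2r+1\le2^q$ ranges, and bisection finds the range containing $\xi$.

For $q=1$ and $A=\{i+1,\dots,i'\}$, compare an even chance of $y^{i'}$ and $y^0$ with the lottery that gives $y^i,y^I,y^0$ with probabilities $1/2,\theta/2,(1-\theta)/2$. The answer is $\one\{V_{i+1}+\dots+V_{i'}\ge\theta\}$. This equals $\one\{\xi\in A\}$ if the cells of $A$ are listed first in the definition of $\xi$.
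\end{proof}

To \emph{measure} $K$ intervals $T$ times, we divide them into groups of at most $r$ and spend $T$ sessions on each group. This takes $T\lceil K/r\rceil$ sessions and gives relative frequencies as estimates. Suppose the intervals are disjoint, and estimate any union $A$ of them by the sum $\hat\mu(A)$ of their estimates. Then $T\hat\mu(A)$ is a sum of independent Bernoulli variables with total mean $T\mu(A)$. By Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Pr(\text{the $K$ estimates sum to more than }2)\le1/T.
\end{equation}
We also need a bound for sessions chosen adaptively.

\begin{lemma}\label{lem:moment}
Let $A_1,\dots,A_h$ be disjoint intervals. Let $\hat\mu_a$ be the average of $\one\{\xi\in A_a\}$ over $T_a$ sessions, where it is decided before each session to which averages it contributes. Suppose that $\mu(A_a)/T_a\le\sigma^2$ and $1/T_a\le\sigma$ for all $a$. Put $S_{a,b}=\sum_{j=a}^b(\hat\mu_j-\mu(A_j))$. Then, for $k\ge1$,
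\[
\|S_{a,b}\|_k\le C\sigma\bigl(\sqrt{k(b-a+1)}+k\bigr),\qquad
\Bigl\|\max_{a\le b}|S_{a,b}|\Bigr\|_4\le C\sigma\sqrt h.
\]
\end{lemma}

\begin{proof}
Let $w=b-a+1$. By disjointness, the contribution of one session to $\sum_{j=a}^b\hat\mu_j$ lies in $[0,\sigma]$. The conditional means of these contributions sum to $\sum_{j=a}^b\mu(A_j)$. Their conditional second moments sum to $\sum_{j=a}^b\mu(A_j)/T_j\le w\sigma^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the exponential supermartingale gives
\[
\E e^{\lambda S_{a,b}}\le e^{\lambda^2w\sigma^2}\qquad(|\lambda|\le1/\sigma).
\]
The first bound follows from $|x|^k\le(k/\lambda)^k(e^{\lambda x}+e^{-\lambda x})$ with $\lambda=\min\{1,\sqrt{k/w}\}/\sigma$.

Every range of indices is a disjoint union of dyadic ranges, at most two of each length $2^d\le h$. There are at most $h2^{-d}$ dyadic ranges of that length. The second norm is thus at most
\[
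2\sum_{2^d\le h}(h2^{-d})^{1/4}\,C\sigma2^{d/2}\le C\sigma\sqrt h.\qedhere
\]
\end{proof}

\section{An optimal elicitation method}\label{sec:method}

This section uses only \eqref{eq:mono} and the observations supplied by Lemma~\ref{lem:sample}. We first give a method that works well when no cell carries much more than its share of $\mu$. We then reduce the general case to that one.

\subsection{Balanced increments}

Assume that $2\le n=2^J\le1/\eps$ and that $g_{m,n}=0$ for all $m$ and $g\in\cG$. Put
\[
\eta=\eps/M,\qquad \kappa_m=\max\{1,Mn\max_i\mu_{m,i}\}.
\]
The protocol does not know $\kappa_m$. For $0\le i<n$ let $F_m(i)=\mu_{m,1}+\dots+\mu_{m,i}$ and $p_{m,i}(g)=g_{m,i}-g_{m,i+1}$, where $g_{m,0}=1$. By \eqref{eq:mono}, $p_m(g)$ is a probability vector, and
\[
\mu^Tg=\sum_{m}\sum_{i=0}^{n-1}p_{m,i}(g)F_m(i).
\]

For each attribute, regard $0,\dots,n-1$ as the leaves of a complete binary tree of depth $J$. Let $v_j(i)$ be the ancestor of leaf $i$ at depth $j$, and let $i_j$ be the smallest leaf below it. To $v=v_j(i)$, $j\ge1$, attach the interval $A_v$ consisting of cells $i_{j-1}+1,\dots,i_j$ of that attribute. This interval depends only on $v$, and it is empty or has $2^{J-j}$ cells. The intervals along a path are disjoint. With $j_0=\min\{J,\lceil2\log J\rceil\}$,
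\begin{equation}\label{eq:path}
F_m(i)=F_m(i_{j_0})+\sum_{j=j_0+1}^J\mu(A_{v_j(i)}).
\end{equation}
From now on, nodes and paths include only depths greater than $j_0$. We have $2^{j_0}\le2J^2$, and $2^{j_0}\ge J^2$ whenever there are any nodes.

Within our budget, the sum in \eqref{eq:path} can be estimated with error of order $\eta$ at each leaf. The largest error over all leaves is then of order $\eta\sqrt J$, and a maximizer will seek it out. We therefore refine the paths of the current solution from the leaves upwards. The error left at a given precision is determined by the lowest node not yet refined beyond that precision. This error is large at few nodes, and each node can hold that position for only a limited time.

Define, for $s\ge0$ and a node $v$ at depth $j$,
\begin{gather*}
T=\Bigl\lceil\frac{MJ}{n\eps^2}\Bigr\rceil,\qquad R=TnJ,\qquad T_{v,s}=4^s\,2^{J-j}\,T,\\
\lambda_s=\frac{2^s}{\sqrt J},\qquad \Lambda_s=\eta\max\{\lambda_s^{-3/2},\lambda_s^{-1}\}.
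\end{gather*}
Then $R\le2MJ^2/\eps^2$, and the numbers $T_{v,0}$ sum to at most $R$ over the nodes of one attribute.

Each node has a \emph{stage} $s(v)$. For every $s\le s(v)$ it stores an estimate $\hat\mu_{v,s}$ of $\mu(A_v)$, based on its own $T_{v,s}$ observations. It also has a nonnegative \emph{credit}, and it is either \emph{idle} or \emph{pending}. For a leaf $i$, put
\[
s_j(i)=\min_{j\le j'\le J}s(v_{j'}(i)).
\]
This sequence is nondecreasing in $j$, so the depths at which it takes a given value $s$ form a segment. We call the deepest node of that segment the \emph{$s$-tip} of $i$. Its stage is $s$. Given a coarse estimate $\tilde F_m$, the \emph{score} of leaf $i$ is
\begin{equation}\label{eq:score}
\hat F_m(i)=\tilde F_m(i_{j_0})+\sum_{j>j_0}\hat\mu_{v_j(i),\,s_j(i)}
-\sum_{s\ge0}\Lambda_s\one\{i\text{ has a pending $s$-tip}\}.
\end{equation}
The penalty allows the method to continue while observations are outstanding, so that one session can serve many nodes.

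\medskip\noindent\textbf{The protocol.}
\begin{enumerate}
\item Divide each attribute into $2^{j_0}$ equal intervals and measure them $\lceil M/\eps^2\rceil$ times. The cumulative sums of the estimates define $\tilde F_m$.
\item For each depth $j>j_0$, measure the intervals $A_v$ at that depth $T_{v,0}$ times. Every node starts idle, at stage $0$, with credit $0$.
\item In each round $\tau=1,\dots,R$, choose
\[
g^\tau\in\arg\max_{g\in\cG}\sum_{m,i}p_{m,i}(g)\hat F_m(i).
\]
For every idle node $v$ of attribute $m$, let $w_v^\tau$ be the sum of $p_{m,i}(g^\tau)$ over the leaves $i$ that have $v$ as a tip. Add $2^{-s(v)-1}w_v^\tau$ to its credit. If the credit is now at least $1$, subtract $1$ and make $v$ pending.
\item After every $J^2$ rounds, which form a \emph{batch}, measure the intervals of all pending nodes once and make these nodes idle. The observation at $v$ counts towards $\hat\mu_{v,s(v)+1}$. When that estimate has its $T_{v,s(v)+1}$ observations, increase $s(v)$ by one.
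\item Return one of $g^1,\dots,g^R$, chosen uniformly at random.
\end{enumerate}

\begin{proposition}\label{prop:core}
The protocol uses at most $CM\eps^{-2}(1+MJ^2/r)$ sessions, and its expected regret is at most $C\eps M^{-1}\sum_m\kappa_m^2$.
\end{proposition}

\begin{proof}
\emph{Number of sessions.} Step 1 uses at most $\lceil M/\eps^2\rceil\lceil2MJ^2/r\rceil$ sessions. Step 2 uses at most
\[
\sum_{j>j_0}2^{J-j}T(1+M2^j/r)\le R/J^3+MR/r.
\]
A leaf has at most one $s$-tip, so each round issues total credit at most $M\sum_s2^{-s-1}=M$. At most $MR$ observations are therefore requested, and Step 4 uses at most $R/J^2+MR/r$ sessions. The claimed count follows from $R\le2MJ^2/\eps^2$.

\emph{Estimation errors.} For the analysis, complete all unfinished estimates by imaginary sessions held after the protocol stops. Let
\[
Y_m=\max_i|\tilde F_m(i_{j_0})-F_m(i_{j_0})|.
\]
For a node $v$ of attribute $m$, let $Z_{v,s}$ be the largest absolute value of $\sum_{v'}(\hat\mu_{v',s}-\mu(A_{v'}))$ over all segments of the path leading down to and including $v$. Let $Z^*_{m,s}$ be the maximum of $Z_{v,s}$ over the nodes of attribute $m$. We claim that
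\begin{equation}\label{eq:errors}
\|Y_m\|_4\le C\sqrt{\kappa_m}\,\eta,\qquad
\|Z_{v,s}\|_4\le C\sqrt{\kappa_m}\,2^{-s}\eta,\qquad
\|Z^*_{m,s}\|_4\le C\sqrt{\kappa_m}\,\eta/\lambda_s.
\end{equation}
For the first bound use Lemma~\ref{lem:moment} with $h=2^{j_0}$ and $\sigma=\sqrt{\kappa_m}\,2^{-j_0/2}\eta$. For the second use it with $h\le J$ and $\sigma=\sqrt{\kappa_m/J}\,2^{-s}\eta$. In both cases the variance condition follows from $\mu_{m,i}\le\kappa_m/(Mn)$, and the condition $1/T_a\le\sigma$ follows from $n\eps\le1$. Finally, $Z^*_{m,s}$ is a maximum over at most $nJ^2$ segments. With $k=4J$, the first part of the lemma bounds its $L^k$ norm by $(nJ^2)^{1/k}C\sigma J\le C\sigma J$. This proves \eqref{eq:errors}.

Let $\hat F^\tau_m$ be the score used in round $\tau$, and let
\[
e^\tau_m(g)=\sum_ip_{m,i}(g)\bigl(\hat F^\tau_m(i)-F_m(i)\bigr).
\]
Fix an optimal decision $g^*$. Since $g^\tau$ maximizes the score,
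\begin{equation}\label{eq:basic}
\vartheta-\mu^Tg^\tau\le\sum_m\bigl(e^\tau_m(g^\tau)-e^\tau_m(g^*)\bigr).
\end{equation}
We bound the two terms for a fixed $m$. We shall use the fact that
\begin{equation}\label{eq:geom}
\sum_{s\ge0}\min\{\lambda_s^{1/2},\lambda_s^{-1}\}\le C,
\end{equation}
which holds because $\lambda_{s+1}=2\lambda_s$.

\emph{The chosen decisions are not much overestimated.} Let $O_{v,s}$ be $1/R$ times the sum of $w_v^\tau$ over the rounds that $v$ begins idle and at stage $s$. In \eqref{eq:score}, the segment with $s$-tip $v$ has error at most $Z_{v,s}$. If $v$ is pending, this error is reduced by $\Lambda_s$. Hence
\begin{equation}\label{eq:over}
\frac1R\sum_\tau e^\tau_m(g^\tau)\le Y_m+\sum_s\sum_vO_{v,s}Z_{v,s}+\sum_s(Z^*_{m,s}-\Lambda_s)_+,
\end{equation}
where $v$ ranges over the nodes of attribute $m$.

The weights $O_{v,s}$ depend on the errors, but they obey two deterministic bounds. First, $\sum_vO_{v,s}\le1$, because each leaf has at most one $s$-tip. Second, $v$ becomes pending at most $T_{v,s+1}$ times while at stage $s$, and its credit is below $1$ after every round. Thus $2^{-s-1}RO_{v,s}\le T_{v,s+1}+1$, which gives
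\[
O_{v,s}\le16\cdot8^s\,T_{v,0}/R.
\]
By H\"older's inequality,
\[
\sum_vO_{v,s}Z_{v,s}\le\Bigl(\sum_vO_{v,s}Z_{v,s}^4\Bigr)^{1/4}
\le2\cdot8^{s/4}\Bigl(\sum_v\frac{T_{v,0}}{R}Z_{v,s}^4\Bigr)^{1/4}.
\]
The weights on the right are deterministic and sum to at most one. By Jensen's inequality and \eqref{eq:errors}, the expectation is at most $C\sqrt{\kappa_m}\,2^{-s/4}\eta$, which is summable in $s$. Moreover,
\[
\E(Z^*_{m,s}-\Lambda_s)_+\le\frac{\E(Z^*_{m,s})^4}{\Lambda_s^3}
\le C\kappa_m^2\eta\min\{\lambda_s^{1/2},\lambda_s^{-1}\}.
\]
By \eqref{eq:geom}, the right side of \eqref{eq:over} has expectation at most $C\kappa_m^2\eta$.

\emph{The optimal decision is not much underestimated.} Fix a leaf $i$. The number of batches in which some node on its path is pending at stage $s$ is at most
\[
\sum_{j>j_0}T_{v_j(i),s+1}\le4^{s+1}Tn/J^2.
\]
A batch has at most $J^2$ rounds. The leaf therefore pays $\Lambda_s$ in a fraction at most $\min\{1,4\lambda_s^2\}$ of the rounds, and
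\[
\frac1R\sum_\tau\bigl(F_m(i)-\hat F^\tau_m(i)\bigr)
\le Y_m+\sum_sZ_{v_J(i),s}+4\eta\sum_s\min\{\lambda_s^{1/2},\lambda_s^{-1}\}.
\]
(When $j_0=J$, only $Y_m$ occurs.) By \eqref{eq:errors} and \eqref{eq:geom}, the expectation is at most $C\sqrt{\kappa_m}\,\eta$. The weights $p_{m,i}(g^*)$ are deterministic, so the same bound holds for the expectation of $-R^{-1}\sum_\tau e^\tau_m(g^*)$. Averaging \eqref{eq:basic} over $\tau$ completes the proof.
\end{proof}

Each round maximizes an affine function of $g$, that is, the expectation of one deterministic additive piecewise linear function. For sure outcomes in a polyhedron, this is a mixed-integer linear program of the kind used in \cite{HZXZ}.

\subsection{Arbitrary increments}

The following operations preserve both \eqref{eq:mono} and the ability to make the observations of Lemma~\ref{lem:sample}.
\begin{itemize}
\item \emph{Splitting.} Replace cell $i$ by $w_i$ cells of mass $\mu_i/w_i$ and repeat its entry in $g$. In each session draw an independent uniform variable $\zeta$ and use the new cell $(\xi,\lceil w_\xi\zeta\rceil)$. Given $\zeta$, an interval question about the new cell is an interval question about $\xi$.
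\item \emph{Cutting and padding.} Treat consecutive parts of an attribute as separate attributes. Append cells, or whole attributes, with mass zero and entry zero in $g$.
\item \emph{Merging.} Replace an interval of two or more cells within an attribute by one cell, and give it the smallest of their entries in $g$.
\end{itemize}
The first two operations leave every value $\mu^Tg$ unchanged. By \eqref{eq:mono}, merging disjoint intervals lowers each value by at most $\sum_m\Delta_m$, where $\Delta_m$ is the largest mass of a merged interval in attribute $m$.

\begin{proposition}\label{prop:upper}
For all $M,q\ge1$, $n\ge4$ and $0<\eps<1$,
\[
N^*(\eps)\le C\Bigl(\frac{M}{\eps^2}+\frac{M^2\log^2n}{2^q\eps^2}+\frac{M\log^2n}{\eps}\Bigr).
\]
\end{proposition}

\begin{proof}
It suffices to achieve expected regret $C\eps$. Let $\ell=\lceil\log n\rceil\ge2$. To \emph{abort} means to return an arbitrary decision, whose regret is at most one.

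\emph{Case 1: $n\le1/\eps$.} In this case we allow attributes of different lengths, with at most $Mn$ cells in total. Measure every cell $T_0=\lceil M\ell/\eps\rceil$ times. This costs at most $CM\ell\eps^{-1}(1+M/(\eps r))$ sessions. Let $N_i$ be the count for cell $i$, and abort if $\sum_iN_i>2T_0$. By \eqref{eq:cheb}, this has probability at most $\eps$.

Split cell $i$ into $w_i=1+\lceil MnN_i/T_0\rceil$ parts, giving at most $4Mn$ cells. Cut the attributes into parts of at most $n$ cells. Pad to obtain $M'=5M$ attributes with $n'=2^{\ell+1}$ cells each. Since $n<n'\le4n$, Proposition~\ref{prop:core} applies with accuracy $\eps/4$, conditionally on the counts. It remains to bound the numbers $\kappa_m$ of the new problem.

Put $\rho_i=Mn\mu_i/w_i$. Since $T_0\ge Mn\ell$, we have $\rho_i\le T_0\mu_i/(N_i+\ell)$. The count $N_i$ is binomial, so with $d=\ell-1$,
\[
\E\rho_i^{d}\le\E\frac{(T_0\mu_i)^d}{(N_i+1)\cdots(N_i+d)}
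\le\sum_{k=0}^{T_0}\binom{T_0+d}{k+d}\mu_i^{k+d}(1-\mu_i)^{T_0-k}\le1.
\]
Hence $\E\sum_iw_i\rho_i^\ell=\sum_iMn\mu_i\,\E\rho_i^{d}\le Mn$. Each $\kappa_m$ is at most $\max\{1,20\rho_i\}$ for some cell $i$ with a part in the new attribute $m$, or equals one if there is no such cell. The power mean inequality gives
\[
\frac1{M'}\sum_m\kappa_m^2\le1+400\Bigl(\frac1{M'}\sum_iw_i\rho_i^\ell\Bigr)^{2/\ell}.
\]
By Jensen's inequality, the right side has expectation at most $1+400n^{2/\ell}\le C$. This settles Case 1.

\emph{Case 2: $n>1/\eps$.} Pad each attribute to $2^\ell$ cells. Let $\eta=\eps/M$ and $T_1=\lceil12\ell/\eta\rceil$. Start from the partition into attributes and repeat the following step $\ell$ times: measure each newly created interval $T_1$ times, and halve those whose estimate is at least $\eta$. Then measure all intervals of the final partition afresh, $T_1$ times. Abort as soon as the estimates in one of these $\ell+1$ steps sum to more than two. By \eqref{eq:cheb}, this has probability at most $(\ell+1)/T_1\le\eps$. At most $2/\eta$ intervals are halved in each step, so the cost is at most
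\[
CT_1\ell\Bigl(1+\frac1{\eta r}\Bigr)\le C\,\frac{M\ell^2}{\eps}\Bigl(1+\frac{M}{\eps r}\Bigr).
\]

Scan each attribute from left to right, joining intervals while the sum of their fresh estimates stays below $\eta$. Keep the next interval on its own, and start again after it. This produces at most $4/\eta+M\le5M/\eps$ intervals, which become the new cells. Every new cell that contains several original cells has received an estimate below $\eta$, either during the halving or in the final measurement.

If an interval has mass $y>2\eta$, Chernoff's inequality bounds the probability of such an estimate by $e^{-T_1y/8}$. Also $ye^{-T_1y/8}\le2\eta e^{-3\ell}$ for these $y$. In one attribute there are at most $2^{\ell+1}+4^\ell\le e^{3\ell}$ estimates to consider, counting all unions of consecutive intervals of the final partition. Thus $\E\Delta_m\le4\eta$, with $\Delta_m=0$ if we abort, and merging adds at most $4\eps$ to the expected regret. Now apply Case 1 with $\lceil5/\eps\rceil$ in place of $n$ and $\eps/6$ in place of $\eps$.
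\end{proof}

\begin{remark}\label{rem:bonus}
The proofs are unchanged if each decision carries a known bonus in $[-1,1]$ that is added to its mean utility. We add the bonus to the score, and it cancels in \eqref{eq:basic}. Attributes with different numbers of pieces are also covered: after cutting, $n$ may be taken to be the average number of pieces, rounded up.
\end{remark}

\section{Lower bounds for arbitrary questions}\label{sec:lower}

A \emph{ladder} of length $L$ for an attribute is a sequence $\psi_1\ge\dots\ge\psi_L$ of continuous utility functions of that attribute, each rising from $0$ to $1$, such that $\max(\psi_i-\psi_{i+1})\ge1/2$ for all $i<L$. A protocol is a \emph{fixed questionnaire} if the questions in a session do not depend on the answers in other sessions.

The information bound below follows the approach used for estimation under communication constraints \cite{BHO,ACST}. The perturbation is a discrete Hilbert kernel, the classical witness to the logarithmic norm of triangular truncation \cite{KP}. The same logarithm underlies lower bounds for locally private threshold queries \cite{ENU}.

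\begin{proposition}\label{prop:lower}
Suppose each attribute has a ladder of length $L$, where $2\le L\le1/(70\eps)$. There is a decision problem on which any protocol with expected regret at most $\eps$, under all distributions on the $ML$ ladder functions, needs
\[
N\ge c\,\frac M{\eps^2}\Bigl(1+\frac{M\log^2L}{2^q}\Bigr).
\]
For fixed questionnaires the bound holds with $\log^3L$ in place of $\log^2L$. The bound $N\ge cM/\eps^2$ holds even if the utility function is observed in full in every session.
\end{proposition}

\begin{proof}
Denote the ladder of attribute $m$ by $(\psi_{m,i})_i$. Let the DM be in state $(m,i)$, with utility $\psi_{m,i}(x_m)$, with probability $1/(ML)+\delta d_m(i)$. We require
\[
\sum_id_m(i)=0,\qquad |d_m(i)|\le2,\qquad 0<\delta\le\frac1{4ML}.
\]
Let $u^0$ be the mean utility when all $d_m$ vanish. For each outcome $x$ there is one decision. It gives $x$ with probability $1/2$, the best outcome with probability $(1-u^0(x))/2$, and the worst outcome otherwise. Its regret is
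\begin{equation}\label{eq:regret}
\frac\delta2\sum_m\bigl(\max D_m-D_m(x_m)\bigr),\qquad D_m=\sum_id_m(i)\psi_{m,i}.
\end{equation}

We put a prior on $d=(d_1,\dots,d_M)$, so it suffices to consider deterministic protocols. Given the past, a session partitions the $ML$ states into at most $2^q$ nonempty classes $A$ and reveals the class of the current state. Write $A_m=\{i:(m,i)\in A\}$ and $d_m(A_m)=\sum_{i\in A_m}d_m(i)$, and put
\[
B_m=\sum_{\text{sessions}}\ \sum_A\frac{|A_m|}{|A|},\qquad\text{so that}\qquad\sum_mB_m\le N\min\{2^q,ML\}.
\]
Let $P_d$ be the law of all answers. Each class has probability at least $|A|/(2ML)$. If $d$ and $d'$ differ only in attribute $m$, the chain rule and the inequality $\mathrm{KL}\le\chi^2$ give
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_d\|P_{d'})\le2ML\delta^2\,\E_d\sum_{\text{sessions}}\ \sum_A\frac{(d_m(A_m)-d'_m(A_m))^2}{|A|}.
\end{equation}

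\emph{Step 1: two states per attribute.} Use the construction with $L=2$, discarding the other ladder functions. Let $d_m=\pm(1,-1)$ with independent fair signs, and let $\delta=17\eps/M$. By \eqref{eq:KL}, changing sign $m$ has divergence at most $16M\delta^2\E_dB_m$. The average over $m$ and the signs is at most $16\delta^2N\min\{2^q,2M\}$.

Suppose this is at most $1/2$. By Pinsker's inequality, the average total variation distance is then at most $1/2$. For any $x_m$, the terms $\max D_m-D_m(x_m)$ for the two signs sum to at least $1/2$. By \eqref{eq:regret}, the expected regret is at least $\delta M/16>\eps$, a contradiction. Therefore
\[
N\min\{2^q,2M\}\ge cM^2/\eps^2.
\]
This proves the last assertion, and all the others when $L$ is below any fixed constant. For larger $L$ it remains to obtain the logarithmic terms, since we may then choose the harder of two decision problems.

\emph{Step 2: a hidden peak.} Let $h=\lfloor L/4\rfloor$. For a centre $z\in\{h,\dots,3h\}$ define
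\[
d^z(i)=\frac{\one\{z-h<i\le z+h\}}{z-i+1/2},\qquad K(j)=\sum_{a=j}^{h-1}\frac1{a+1/2},\qquad H=K(0).
\]
Then $H\asymp\log L$, and we may assume $H\ge8$. The $i$th partial sum of $d^z$ is $K(|i-z|)$. Summation by parts shows that $d_m=d^z$ gives the function
\begin{equation}\label{eq:peak}
D^z_m=\sum_{i<L}(\psi_{m,i}-\psi_{m,i+1})\,K(|i-z|).
\end{equation}
The coefficients are nonnegative and sum to at most one, and $\sum_{j\in\mathbb Z}K(|j|)=2h$. Consequently,
\begin{equation}\label{eq:peakfacts}
0\le D_m^z\le H,\qquad \max D_m^z\ge H/2,\qquad \frac1{2h+1}\sum_zD_m^z\le1\le H/8.
\end{equation}

The map $z\mapsto d^z(A_m)$ is the convolution of $\one_{A_m}$ with a kernel whose Fourier transform has modulus
\[
2\,\Bigl|\sum_{a=0}^{h-1}\frac{\sin((a+1/2)\omega)}{a+1/2}\Bigr|.
\]
These are partial Fourier sums of a square wave, and are bounded uniformly in $h$ and $\omega$. Parseval's identity gives $\sum_zd^z(A_m)^2\le C|A_m|$.

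Independently for each $m$, let $d_m=0$ with probability $1/2$, and otherwise let $d_m=d^z$ with $z$ uniform. Take $\delta=17\eps/(MH)$. Fix $d$ with $d_m=0$, and obtain $d'$ by setting $d'_m=d^z$. The expectation in \eqref{eq:KL} is under a law that does not depend on $z$. The average divergence over $z$ is therefore at most $CM\delta^2\E_dB_m$. Under the prior, $\E[B_m\mid d_m=0]\le2\E B_m$. Averaging also over $m$ and the other attributes gives the bound $C\delta^22^qN$.

Suppose this is at most $1/32$, so that the average total variation distance is at most $1/8$. Let $\hat x$ index the returned decision. When $d_m=0$, the average of $D_m^z(\hat x_m)$ over $z$ is at most $H/8$ by \eqref{eq:peakfacts}. When $d_m=d^z$, its expectation is thus at most $H/4$ on average. By \eqref{eq:regret}, the expected regret is at least
\[
\frac\delta2\cdot\frac M2\cdot\Bigl(\frac H2-\frac H4\Bigr)>\eps,
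\]
a contradiction. Hence $N\ge c/(2^q\delta^2)\ge cM^2\log^2L/(2^q\eps^2)$.

\emph{Step 3: fixed questionnaires.} Keep $\delta$, and give every attribute a peak with an independent uniform centre. The partitions are now deterministic. Thus \eqref{eq:KL} also bounds by $C\delta^22^qN$ the average divergence in the reverse direction, with the law for $d_m=d^z$ as first argument.

We have $K(0)\le2+\ln h$ and $K(j)\le\ln(h/j)$ for $1\le j\le h$. By \eqref{eq:peak} and convexity, the average over $z$ of $\exp(D^z_m(x_m)/2)$ is at most $C$ for every $x_m$. Apply the entropy inequality $\E_P\phi\le\mathrm{KL}(P\|Q)+\ln\E_Qe^\phi$ to the joint law of $z$ and the answers, where under $Q$ the answers are generated with $d_m=0$. It gives
\[
\frac1M\sum_m\E D_m(\hat x_m)\le C+C\delta^22^qN.
\]
By \eqref{eq:regret} and \eqref{eq:peakfacts}, expected regret at most $\eps$ forces the left side to be at least $H/4$. For $L$ above an absolute constant, it follows that $N\ge cH/(2^q\delta^2)\ge cM^2\log^3L/(2^q\eps^2)$.
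\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $n\le\eps^{-\gamma}$, the third term in Proposition~\ref{prop:upper} is at most $C\gamma^2M/\eps^2$. This gives the upper bound. The functions $f_{m,1},\dots,f_{m,L}$ form a ladder for any $L\le n$. Take $L=\min\{n,\lfloor1/(70\eps)\rfloor\}$ in Proposition~\ref{prop:lower}, and note that $\log L\ge c\gamma^{-1}\log n$.
\end{proof}

For $M\ge2$, the difficulty already arises with sure outcomes and one budget constraint. Let each ladder consist of the ramps over $L$ equal parts of $[0,1]$, so that $u^0(x)=M^{-1}\sum_mx_m$. Perturb only the first $\lfloor M/2\rfloor$ attributes and use the feasible set $\{x\in[0,1]^M:\sum_mx_m\le M/2\}$. The other attributes can absorb any unused budget. The regret is then at least twice \eqref{eq:regret}, and the proof applies with different constants.

\section{Consequences for the DUPRO models}\label{sec:dupro}

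\subsection{Construction of an ambiguity set}

Fix $\alpha\in(0,1)$ and let $K=\lceil\log(2/\alpha)\rceil$. Run the protocol of Proposition~\ref{prop:upper} independently $K$ times to obtain $g^{(1)},\dots,g^{(K)}$. For each $g^{(j)}$, hold $\lceil\ln(4K/\alpha)/(2\eps^2)\rceil$ further sessions. In each of them, draw an outcome of that decision and ask a standard gamble with a uniform probability $\theta$. Let $\hat u_j$ be the frequency with which the sure outcome is preferred, and define
\[
\mathcal P=\bigl\{P:\ P(V\in\cV)=1,\ \ \E_P[V]^Tg^{(j)}\ge\hat u_j-\eps\ \text{ for }j=1,\dots,K\bigr\}.
\]

\begin{corollary}
With probability at least $1-\alpha$, the set $\mathcal P$ contains the true distribution, and the optimal value $\hat\vartheta$ and every optimal solution $\hat g$ of $\max_{g\in\cG}\min_{P\in\mathcal P}\E_P[V]^Tg$ satisfy
\[
\vartheta-4\eps\le\hat\vartheta\le\mu^T\hat g\le\vartheta.
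\]
\end{corollary}

\begin{proof}
By Markov's inequality, some $g^{(j)}$ has regret at most $2\eps$, except with probability $2^{-K}\le\alpha/2$. By Hoeffding's inequality, $|\hat u_j-\mu^Tg^{(j)}|\le\eps$ for all $j$, except with probability $\alpha/2$. On the remaining event the true distribution belongs to $\mathcal P$, so $\hat\vartheta\le\mu^T\hat g$. Also $\hat\vartheta\ge\max_j\hat u_j-\eps\ge\vartheta-4\eps$.
\end{proof}

The robust value is thus a valid out-of-sample guarantee, and the ambiguity set needs only $K$ linear moment constraints.

\subsection{Random concave utility functions}

Let the breakpoints of every attribute be $0,1,\dots,n$. Define $N_c^*(\eps)$ like $N^*(\eps)$, but only for distributions under which the DM is risk averse in every state, that is, $V_{m,1}\ge\dots\ge V_{m,n}$.

\begin{theorem}
Under the conditions of Theorem~\ref{thm:main},
\[
N_c^*(\eps)\asymp\frac M{\eps^2}\Bigl(1+\frac{M(\log\log n)^2}{2^q}\Bigr),
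\]
and the upper bound is attained by pairwise comparisons of lotteries.
\end{theorem}

\begin{proof}
The concave functions $\min\{x/2^{i-1},1\}$, $1\le i\le\ell:=1+\lfloor\log n\rfloor$, form a ladder. Proposition~\ref{prop:lower} with $L=\min\{\ell,\lfloor1/(70\eps)\rfloor\}$ gives the lower bound.

For the upper bound put $W_{m,i}=i(V_{m,i}-V_{m,i+1})$, where $V_{m,n+1}=0$. Then $W\in\cV$ and
\[
u(x;V)=\sum_{m,i}W_{m,i}\min\{x_m/i,1\}.
\]
A decision has value $\nu^T\varphi$, where $\nu=\E[W]$ and $\varphi_{m,i}=\E\min\{X_m/i,1\}$. The vector $\varphi$ satisfies \eqref{eq:mono}. Any affine function of $W$ is a linear combination of $u(y^0;V),\dots,u(y^I;V)$, and its coefficients can be made to sum to zero because $u(y^0;V)=0$. Its sign is therefore revealed by comparing two lotteries. So the observations of Lemma~\ref{lem:sample} are available for $\nu$.

Let $\pi_j(i)$ be $i$ rounded down to its $j+1$ leading binary digits, and let $\varphi^j_{m,i}=\varphi_{m,\pi_j(i)}$. The level sets of $\pi_j$ are at most $\ell2^j$ intervals in each attribute. Since $\pi_j(i)\le i\le(1+2^{-j})\pi_j(i)$, we have $0\le\varphi^j-\varphi\le2^{-j}$. With $j_1=\lceil2\log\ell\rceil$ and $j_2=\max\{j_1,\lceil\log(1/\eps)\rceil\}$,
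\begin{equation}\label{eq:tele}
\Bigl|\nu^T\varphi-\nu^T\varphi^{j_1}+\sum_{j=j_1+1}^{j_2}\nu^T(\varphi^{j-1}-\varphi^j)\Bigr|\le\eps.
\end{equation}
We estimate the sum uniformly over all decisions.

The vector $\varphi^{j-1}-\varphi^j$ is constant on each level set of $\pi_j$. It vanishes except on those where $\pi_j\ne\pi_{j-1}$, which we call \emph{odd}. We claim that its values on the successive odd intervals of an attribute, followed by a zero, have total variation at most $C2^{-j}$. By averaging, it suffices to consider a sure level $x$. In the range $[2^a,2^{a+1})$, the value on the odd interval starting at $i$ is
\[
\min\Bigl\{\frac{x}{i-2^{a-j}},1\Bigr\}-\min\Bigl\{\frac xi,1\Bigr\}\le2^{-j}\min\{1,x2^{-a}\}.
\]
These values are zero for $i\le x$ and decrease once $i-2^{a-j}\ge x$, with at most one value in between. They are thus unimodal in each range, and vanish if $2^{a+1}\le x$. Summing over $a$ proves the claim.

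For $j_1<j\le j_2$, measure the odd intervals $T_j=\lceil M\eps^{-2}2^{-3j/2}\rceil$ times. Let $Y_{m,j}$ be the largest error of their cumulative estimates in attribute $m$. After symmetrization and conditioning on the sampled cells, $T_j$ times these errors are partial sums of a simple random walk. Its expected number of steps is at most $T_j\sum_i\nu_{m,i}$. Doob's inequality gives $\E Y_{m,j}\le4(\sum_i\nu_{m,i}/T_j)^{1/2}$. By summation by parts and Cauchy--Schwarz, the sum in \eqref{eq:tele} is estimated with expected uniform error at most
\[
C\sum_j2^{-j}\sqrt{M/T_j}\le C\eps\sum_j2^{-j/4}\le C\eps.
\]
Since $2^{j_1/2}\ge\ell$, the cost is at most
\[
\sum_{j=j_1+1}^{j_2}T_j\bigl(1+M\ell2^j/r\bigr)\le CM\eps^{-2}(1+M/r).
\]
The true sum lies in $[0,1]$, so we may clip its estimate to that range. What remains is to maximize $\nu^T\varphi^{j_1}$ plus a known bonus. This problem has at most $\ell2^{j_1}\le2\ell^3$ cells per attribute, and Proposition~\ref{prop:upper} with Remark~\ref{rem:bonus} completes the proof.
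\end{proof}

\subsection{General random utility functions}

Let $U(x)=\sum_mU_m(x_m)$ be a random additive nondecreasing utility function on $[0,1]^M$, normalized to run from $0$ to $1$. It need not be piecewise linear. A decision problem is now a weakly compact set of outcome distributions. Let $\omega_m$ be the modulus of continuity of $\E[U_m]$.

\begin{corollary}
Fix $B\ge3/2$ and $0<\beta\le1$, and let $0<\eps\le1/140$. Over the random utility functions with $\sum_m\omega_m(t)\le Bt^\beta$ for $0\le t\le1$, the number of sessions needed for expected regret $\eps$ is of exact order
\[
\frac M{\eps^2}\Bigl(1+\frac{M\log^2(1/\eps)}{2^q}\Bigr),
\]
with constants depending only on $B$ and $\beta$.
\end{corollary}

\begin{proof}
Use $n=\lceil(4B/\eps)^{1/\beta}\rceil$ equal pieces per attribute. The questions in Lemma~\ref{lem:sample} involve only grid points, so $U$ and its linear interpolant give the same answers. Their means differ by at most $\eps/4$ everywhere. Proposition~\ref{prop:upper} with accuracy $\eps/2$ gives the upper bound.

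For the lower bound, use ramps over $L$ equal parts in the proof of Proposition~\ref{prop:lower}, with $L=2$ in Step 1 and $L=\lfloor1/(70\eps)\rfloor$ in Step 2. Each $\E[U_m]$ then has slope at most $3/(2M)$, so these distributions belong to the class.
\end{proof}

The regularity condition concerns only the mean utility. Individual realizations may be arbitrarily steep or discontinuous.

\section{Conclusions}\label{sec:end}

A random additive utility function can be optimized without assessing any of its realizations in full. One question per state suffices, and about $\log M+2\log\log n$ standard gambles per state are as useful, up to a constant factor, as complete assessments. Attaining the optimal order in general requires questions that adapt to earlier answers.

The results assume expected utility behaviour within a session. Some such cardinal information is necessary, since all strictly increasing utility functions of one attribute rank sure outcomes identically. The bounds are worst-case over feasible sets, the constants have not been optimized, and we have not tested the method numerically. The exact order when $n$ grows faster than every power of $1/\eps$ remains open, as does the corresponding question for non-additive utility functions.

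\end{document}
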